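\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\rdsbp}{$\mathsf{RDSBP}$}
\newcommand{\bns}{\mathcal{B}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\hv}{\mathcal{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Tight Approximability of the Dual of Splittable Bin Packing\\ with Assignment Restrictions and a Relaxed Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual of splittable bin packing with cardinality constraint, items are cut into parts and placed in a given set of bins, at most $k$ parts per bin, so as to minimize the largest load. Jaykrishnan and Levin \cite{JL} gave an EPTAS for this problem. We determine how much of their guarantee survives when each item may use only a given subset of the bins. Let the algorithm place $k+c$ parts in a bin, and compare it with the optimum for $k$ parts. For every fixed integer $c\geq 0$, the ratio $1+1/(c+1)$ is achievable in polynomial time, and no smaller constant is achievable unless P=NP. Thus, unless P=NP, a ratio of $1+\eps$ costs exactly $\lceil 1/\eps\rceil-1$ additional parts per bin. The lower bound holds with three item sizes, at most two eligible bins per item, and a sufficiently large constant $k$.
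\end{abstract}

\section{Introduction}

Splittable bin packing with cardinality constraint models the allocation of memories to processors. A processor may spread its demand over several memories, but a memory has only $k$ ports. The input consists of a set $T$ of items, where item $t$ has a rational \emph{size} $S_t\geq 0$, an explicitly listed set $\bns$ of $m$ bins, and a positive integer $k$.

A \emph{packing} specifies fractions $x_{tb}\geq 0$ with $\sum_{b\in\bns}x_{tb}=1$ for every item $t$. Item $t$ has a \emph{part} in bin $b$ if $x_{tb}>0$, and the size of this part is $S_tx_{tb}$. The \emph{load} of a bin is the total size of its parts, and the \emph{cost} of the packing is the largest load. A \emph{$K$-packing} has at most $K$ parts in each bin. The dual problem, \dsbp, asks for a $k$-packing of minimum cost.

In \dsbp\ one can approach the optimum with no additional parts, by the efficient polynomial time approximation scheme (EPTAS) of \cite{JL}. With one additional part per bin, one can even reach the average load $Z=\sum_tS_t/m$, as follows. Pad a feasible instance with items of size zero until there are $km$ items, and sort them by size. If the $k$ largest items have total size at most $Z$, then any partition into groups of $k$ will do. Otherwise, some $k$ consecutive items have total size at most $Z$, while together with the next item they exceed $Z$. Fill one bin to exactly $Z$ with these $k$ items and a part of the next one, and continue with the remaining $k(m-1)$ items and $m-1$ bins.

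Both facts use the assumption that every processor can be connected to every memory. We study the {\sc Restricted Dual Splittable Bin Packing} problem, \rdsbp, in which this assumption is removed. Every item $t$ has a nonempty set $\bns_t\subseteq\bns$ of \emph{eligible} bins, and a packing must have $x_{tb}=0$ for $b\notin\bns_t$. Let $\opt_K$ be the minimum cost of a $K$-packing, or $\infty$ if there is none. A \emph{$\rho$-approximation with $c$ additional parts} is a polynomial time algorithm that, whenever $\opt_k<\infty$, returns a $(k+c)$-packing of cost at most $\rho\cdot\opt_k$. The question is how many additional parts are needed to recover the ratio $1+\eps$.

\paragraph{Literature review.}
Packing splittable items with a bound on the number of parts was introduced by Chung, Graham, Mao, and Varghese \cite{CGMV} for $k=2$. Epstein, Levin, and van Stee \cite{ELS} gave a polynomial time approximation scheme for \dsbp\ with constant $k$. Jansen, Lassota, and Maack \cite{JLM} studied the problem as splittable class constrained scheduling, and gave a $2$-approximation and an approximation scheme for arbitrary $k$. The EPTAS of \cite{JL} also allows arbitrary $k$. The power of one additional part was observed, for a closely related objective, by Kobert et al.\ \cite{KFAS}; see also \cite{BFKPS}. None of these results allows assignment restrictions.

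With assignment restrictions and $c=0$, a lower bound of $3/2$ follows from the one for makespan minimization \cite{LST}. Indeed, take $k=|T|$ and pad with items of size zero, eligible everywhere, until there are $km$ items. Then no item can be split. This argument breaks down for $c\geq1$, and we know of no earlier lower bound in that range.

We show that for every fixed $c\geq0$ the best ratio with $c$ additional parts is exactly
\[
1+\frac1{c+1},
\]
unless P=NP. For example, one additional part gives ratio $1$ without assignment restrictions and ratio $3/2$ with them. The upper bound is short. As in \cite{JLM} and in the construction of nice packings in \cite{JL}, we cut the items into bounded pieces and lose one piece per bin when rounding. Our main contribution is the lower bound, which shows that no polynomial time algorithm makes better use of the additional parts. It holds with three item sizes, at most two eligible bins per item, and any constant $k$ that is large enough in terms of $c$ and the distance from the threshold. We also show that the upper bound needs bins of equal speed. With assignment restrictions and two bin speeds, no constant number of additional parts gives a constant ratio below $2$, unless P=NP.

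\paragraph{Related problems.}
For unsplittable jobs on unrelated machines, a $2$-approximation of the makespan is given in \cite{LST,ST}. Saha and Srinivasan \cite{SS} obtain the same ratio under cardinality constraints. A recent preprint \cite{Barriers} conditionally excludes constant ratios below $2$ for general unrelated machines. Graph balancing is the unsplittable case with assignment restrictions, two eligible machines per job, and no cardinality constraint. It has a $7/4$-approximation and a lower bound of $3/2$ \cite{EKS}. A tradeoff of a similar shape to ours is known for single sink flows with uniform node capacities, where out-degree $d\geq2$ costs a factor of $1+1/(d-1)$ in congestion \cite{DSVW}. There the comparison is with an unconstrained fractional flow. In our lower bound a packing of cost $1$ exists, and the obstacle is computational.

Our reduction goes through a promise constraint satisfaction problem in the spirit of $(2+\eps)$-SAT of Austrin, Guruswami, and H{\aa}stad \cite{AGH}. We use the layered Label Cover construction of Dinur, Guruswami, Khot, and Regev \cite{DGKR}, and the method of Brandts, Wrochna, and \v{Z}ivn\'y \cite{BWZ} for decoding along its chains. The new ingredients are the promise problem itself, its combinatorial analysis (Lemma~\ref{witness}), and its encoding as a packing instance that tolerates splitting and additional parts.

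\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$ and $W=\sum_{t\in T}S_t$. Throughout, $c\geq0$ is a fixed integer. As in \cite{JL}, an item of size zero still occupies a part. The lower bounds do not depend on this convention, as we explain after Theorem~\ref{lower}.

\paragraph{Paper outline.}
Section~\ref{alg} presents the algorithm. Section~\ref{promise} defines a promise problem on Boolean variables and proves that it is NP-hard. Section~\ref{convert} converts its instances into packing instances. The two bounds are combined in Section~\ref{final}.

\section{The algorithm}\label{alg}

We guess the optimal cost, cut the items according to the guess, and assign the resulting pieces by rounding a linear program. In this section $\opt_k<\infty$, and the sizes are scaled to be integers.

\subsection{Cutting the items}

Given a guess $Z>0$, let $\theta=Z/(c+1)$. Cut item $t$ into $\max\{1,\lceil S_t/\theta\rceil\}$ \emph{pieces}, all of size $\theta$ except possibly the last one. A piece $u$ has size $s_u\leq\theta$ and inherits the eligible bins of its item. The program $\mathrm{LP}(Z)$ has a variable $y_{ub}\geq0$ for every piece $u$ and every bin $b$ eligible for it, and the constraints
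\[
\sum_b y_{ub}=1\quad\forall u,\qquad
\sum_u s_uy_{ub}\leq Z\quad\forall b,\qquad
\sum_u y_{ub}\leq k+c\quad\forall b.
\]

\begin{lemma}\label{feasible}
If $Z\geq\opt_k$ and $Z>0$, then $\mathrm{LP}(Z)$ is feasible.
\end{lemma}
\begin{proof}
Take an optimal $k$-packing. Divide each part of size $a$ into $\max\{1,\lceil a/\theta\rceil\}$ \emph{slots} of size at most $\theta$. A part of positive size $a$ increases the count in its bin by $\lceil a/\theta\rceil-1<a/\theta$. The total increase in a bin is therefore an integer smaller than $Z/\theta=c+1$. Hence every bin has at most $k+c$ slots.

Consider an item $t$ whose slots have sizes $a_1,\ldots,a_g$. If $S_t=0$, put its only piece in its first slot. Otherwise, $(a_1,\ldots,a_g)$ is a convex combination of vertices of the polytope
\[
\Big\{z\in[0,\theta]^g:\ \sum_i z_i=S_t\Big\}.
\]
A vertex has at most one coordinate strictly between $0$ and $\theta$, so its nonzero coordinates are exactly the sizes of the pieces of $t$. The convex combination thus defines a random placement of these pieces in distinct slots, in which slot $i$ receives expected size $a_i$.

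Let $y_{ub}$ be the probability that piece $u$ is placed in a slot of bin $b$. Each slot receives at most one piece, and the expected load of each bin equals its original load. Thus $y$ is feasible.
\end{proof}

\subsection{Converting the LP solution into a packing}

The next lemma is the rounding of Shmoys and Tardos \cite{ST}; see also \cite{SS}. We include its proof.

\begin{lemma}\label{round}
A feasible solution of $\mathrm{LP}(Z)$ can be converted into a $(k+c)$-packing of cost at most $Z+\theta$, in time polynomial in the size of the solution.
\end{lemma}
\begin{proof}
For each bin $b$, order the pieces by non-increasing size. Divide the masses $y_{ub}$, in this order, into consecutive groups of mass one, except that the last group may have smaller mass. There are at most $k+c$ groups for each bin. The masses form a fractional matching between pieces and groups that covers all pieces. Its support therefore contains an integral matching that covers all pieces. Place each piece in the bin of its group, and merge pieces of the same item that share a bin.

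The piece matched to the first group of $b$ has size at most $\theta$. The size of a piece matched to a later group is at most the weighted average size in the preceding group. These averages sum to at most $\sum_us_uy_{ub}\leq Z$.
\end{proof}

\begin{theorem}\label{upper}
Problem \rdsbp\ has a $\big(1+\frac1{c+1}\big)$-approximation with $c$ additional parts, where $k$ is part of the input.
\end{theorem}
\begin{proof}
If $W=0$, apply the two lemmas with $Z=1$ to get a packing of cost zero. Otherwise $\opt_k\in[W/m,W]$.

Fix the set of item--bin pairs used by an optimal packing. By the max-flow min-cut theorem, $\opt_k$ is the maximum, over nonempty sets of items, of their total size divided by the number of bins that they use. Hence $\opt_k$ is an integer multiple of $1/m!$.

Perform a binary search on these multiples. Maintain a lower value that is smaller than $\opt_k$, initially $W/m-1/m!$, and an upper value whose program is feasible, initially $W$. By Lemma~\ref{feasible}, a tested value whose program is infeasible is smaller than $\opt_k$. After $O(\log W+m\log m)$ steps the two values are consecutive, and then the upper value $Z$ is at most $\opt_k$. Every tested value is at least $W/m$, so it creates at most $|T|+(c+1)m$ pieces. Applying Lemma~\ref{round} to $Z$ completes the proof.
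\end{proof}

\section{A promise problem}\label{promise}

Fix integers $L\geq1$ and $r\geq3$. An \emph{$(L,r)$-system} consists of Boolean variables and constraints of two kinds. A variable may appear several times in a constraint, and entries are counted with multiplicity.
\begin{itemize}
\item A \emph{list constraint} is a list of $rL$ variables. It is \emph{strongly satisfied} if at least $r-2$ entries are true. It is \emph{weakly satisfied} if some entry is true.
\item An \emph{array constraint} is an array of variables with $2r$ rows and $L$ columns. It is \emph{strongly satisfied} if every row has at most one true entry and some row has none. It is \emph{weakly satisfied} if some entry is false.
\end{itemize}
A system is strongly (weakly) satisfiable if one assignment strongly (weakly) satisfies all its constraints. We prove that it is NP-hard to distinguish strongly satisfiable systems from systems that are not even weakly satisfiable.

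The parameters are close to the boundary of tractability. If a list required $r$ true entries rather than $r-2$, then rounding the natural linear relaxation at the threshold $1/L$ would give a weakly satisfying assignment. This threshold becomes the term $1/(c+1)$ in the lower bound.

\subsection{Small witnesses}

Let $\Omega$ be a nonempty finite set. A list of $rL$ subsets of $\Omega$ is \emph{admissible} if every point lies in at least $r-2$ of them. A $2r\times L$ array of subsets is \emph{admissible} if the entries of each row are pairwise disjoint, and every point is missed by all entries of some row. In other words, for each point $\omega$, declaring a set true when it contains $\omega$ strongly satisfies the list or array.

\begin{lemma}\label{witness}
Let $\hv$ be a family of subsets of $\Omega$. Assume that every admissible list has an entry in $\hv$, and that every admissible array has an entry outside $\hv$. Then there is a set $Y\subseteq\Omega$ with $|Y|\leq rL$ such that
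\begin{enumerate}
\item[(i)] $Y\in\hv$, or
\item[(ii)] $\Omega\setminus Y$ is the union of $L$ sets, not necessarily distinct, none of which is in $\hv$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the sets in $\hv$ \emph{heavy} and all other sets \emph{light}. Suppose that no such $Y$ exists. Then every heavy set has more than $rL$ points, and in particular the empty set is light. Call a set $U\subseteq\Omega$ \emph{blocking} if $\Omega\setminus U$ does not contain $L$ pairwise disjoint heavy sets. We first prove the following claim.

\begin{quote}
If $U$ is blocking and $|F|\leq rL$, then there is a set $Q$ with $|Q|\leq L-1$ and $Q\cap F=\emptyset$ such that $\Omega\setminus(U\cup Q)$ is the union of $L$ light sets.
\end{quote}

Take a maximal collection $X_1,\ldots,X_j$ of pairwise disjoint, inclusion-minimal heavy sets contained in $\Omega\setminus U$. Since $U$ is blocking, $j\leq L-1$. The set $X_0$ of the remaining points of $\Omega\setminus U$ is light, because otherwise it would contain another minimal heavy set. For $i\in[j]$ we have $|X_i|>|F|$, so we may choose $z_i\in X_i\setminus F$. By minimality, $X_i\setminus\{z_i\}$ is light. Put $Q=\{z_1,\ldots,z_j\}$. The set $X_0$, the $j$ sets $X_i\setminus\{z_i\}$, and $L-j-1$ empty sets prove the claim.

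It follows that every blocking set has at least two points. Otherwise the claim, with $F=\emptyset$, would give a set $Y=U\cup Q$ of size at most $L$ that satisfies (ii).

Now take a maximal collection $U_1,\ldots,U_p$ of pairwise disjoint, inclusion-minimal blocking sets. There are two cases.

Suppose that $p\leq r-1$. The set of points outside $U_1\cup\cdots\cup U_p$ is not blocking, by maximality. Each $U_i$ is the union of two proper subsets, and these are not blocking, by minimality. Thus $\Omega$ is covered by $2p+1\leq2r$ sets that are not blocking. For each of them, form a row of $L$ pairwise disjoint heavy sets that avoid it. Repeat rows until there are $2r$ of them. The result is an admissible array whose entries are all heavy, a contradiction.

Suppose that $p\geq r$. For $i=1,\ldots,r$ in turn, apply the claim to $U_i$ and $F=Q_1\cup\cdots\cup Q_{i-1}$, which has at most $rL$ points. We obtain a set $Q_i$ and $L$ light sets whose union is $\Omega\setminus(U_i\cup Q_i)$. The sets $U_i$ are pairwise disjoint, and so are the sets $Q_i$. Hence every point belongs to $U_i\cup Q_i$ for at most two indices $i$. The $rL$ light sets therefore form an admissible list, again a contradiction.
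\end{proof}

We call $Y$ a \emph{witness} of type (i) or (ii). The bound on its size does not depend on $|\Omega|$.

\subsection{Reduction from Label Cover}

A Label Cover instance consists of a bipartite graph with disjoint sides $V_1,V_2$ and edge set $E$, and a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling $\sigma:V_1\cup V_2\to[R]$ satisfies the edge $e=(\alpha,\beta)\in V_1\times V_2$ if $\pi_e(\sigma(\alpha))=\sigma(\beta)$. We use the following standard consequence of the PCP theorem and of parallel repetition applied to 3SAT with bounded occurrences.

\begin{lemma}[\cite{ALMSS,AS,Feige,Raz}]\label{lc}
For every $\delta>0$ there are constants $R$ and $\Delta$ such that, for Label Cover instances with label set $[R]$ and maximum degree at most $\Delta$, it is NP-hard to distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction of them.
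\end{lemma}

The next proof follows the layered argument of \cite{DGKR,BWZ}. We give it in full, since we also need a bound on the number of occurrences of each variable.

\begin{theorem}\label{system}
For all $L\geq1$ and $r\geq3$ there is a constant $D\geq1$ such that it is NP-hard to distinguish strongly satisfiable $(L,r)$-systems from systems that are not weakly satisfiable. This holds even if every variable occupies exactly one position in the list constraints and at most $D$ positions in the array constraints.
\end{theorem}
\begin{proof}
Let $\ell=2L+r$, and take an instance from Lemma~\ref{lc} with $\delta<(\ell rL)^{-2}$. Let $\Omega=[R]^\ell$.

\emph{Construction.} A \emph{chain} is a tuple $\mathbf e=(e_1,\ldots,e_\ell)\in E^\ell$. Write $e_j=(\alpha_j,\beta_j)$. For $i=0,\ldots,\ell$, define the $i$th \emph{node} of the chain and a map $\phi_{\mathbf e,i}:\Omega\to\Omega$ by
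\begin{align*}
w_i(\mathbf e)&=(\beta_1,\ldots,\beta_i,\alpha_{i+1},\ldots,\alpha_\ell),\\
\phi_{\mathbf e,i}(\omega)&=(\pi_{e_1}(\omega_1),\ldots,\pi_{e_i}(\omega_i),\omega_{i+1},\ldots,\omega_\ell).
\end{align*}
There is a variable $\langle w,X\rangle$ for every node $w$ and every $X\subseteq\Omega$. The variables of a chain $\mathbf e$ are those of its $\ell+1$ nodes. The \emph{trace} of $\langle w_i(\mathbf e),X\rangle$ in this chain is $\phi_{\mathbf e,i}^{-1}(X)$. For each chain, we include as a constraint every list and every array of its variables whose traces form an admissible list or array.

Each chain contributes a constant number of constraints, and each node lies on at most $\Delta^\ell$ chains. Hence the construction takes polynomial time, and the number of occurrences of a variable is bounded by a constant.

\emph{Completeness.} Let $\sigma$ satisfy all edges, and apply it to nodes coordinatewise. Make $\langle w,X\rangle$ true if and only if $\sigma(w)\in X$. For a chain $\mathbf e$, let $\omega=\sigma(w_0(\mathbf e))$. Then $\phi_{\mathbf e,i}(\omega)=\sigma(w_i(\mathbf e))$ for all $i$. So a variable of the chain is true exactly when its trace contains $\omega$. By admissibility, all constraints are strongly satisfied.

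\emph{Soundness.} Suppose that an assignment weakly satisfies all constraints. For a node $w$, let $\hv_w$ be the family of sets $X$ for which $\langle w,X\rangle$ is true. Taking preimages preserves admissibility, so $\hv_w$ meets the assumptions of Lemma~\ref{witness}. Fix a witness $Y_w$ and its type for every node $w$.

Consider a chain $\mathbf e$, and put $P_i=\phi_{\mathbf e,i}^{-1}(Y_{w_i(\mathbf e)})$. We claim that $P_i\cap P_j\neq\emptyset$ for some $i<j$. Assume instead that $P_0,\ldots,P_\ell$ are pairwise disjoint.

If at least $2L$ nodes of the chain have type (i), arrange $2L$ of the corresponding true variables $\langle w,Y_w\rangle$ in two rows, and repeat each row $r$ times. The $2L$ traces are pairwise disjoint, so this array is a constraint. It has no false entry, a contradiction.

Otherwise, at least $r$ nodes have type (ii). Choose $r$ of them. Each chosen node $w_i(\mathbf e)$ supplies $L$ false variables whose traces cover $\Omega\setminus P_i$. Every point lies in at least $r-1$ of these $rL$ traces, so the variables form a list constraint. It has no true entry, again a contradiction. This proves the claim.

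There are at most $\ell^2$ pairs $i<j$. Hence one pair has $P_i\cap P_j\neq\emptyset$ for at least a $1/\ell^2$ fraction of the chains. By averaging, we can fix all edges of the chain except $e_j$ so that this holds for at least a $1/\ell^2$ fraction of the choices of $e_j=(\alpha,\beta)$. Call these edges \emph{good}.

With the other edges fixed, $w_i(\mathbf e)$ depends only on $\alpha$, and $w_j(\mathbf e)$ depends only on $\beta$. Let $\Lambda(\alpha)$ and $\Lambda(\beta)$ be the sets of $j$th coordinates of the points of their respective witnesses. For a good edge and $\omega\in P_i\cap P_j$, we have $\omega_j\in\Lambda(\alpha)$ and $\pi_{e_j}(\omega_j)\in\Lambda(\beta)$. Label each vertex independently by a uniformly random element of its set, or arbitrarily if this set is empty or undefined. A good edge is satisfied with probability at least $(rL)^{-2}$. Thus some labeling satisfies at least a $(\ell rL)^{-2}>\delta$ fraction of the edges.

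\emph{One list position per variable.} Replace each position in a list constraint by a new copy of its variable. Replace each array constraint by all arrays obtained by choosing, at each position, a copy of the variable in that position. Each copy occupies exactly one list position and a bounded number of array positions.

A strongly satisfying assignment passes to the copies. Conversely, given a weakly satisfying assignment of the copies, make an original variable true if one of its copies is true. Then every original list has a true entry. If an original array had only true entries, choosing true copies would give a new array with only true entries. Hence the original system is weakly satisfied.
\end{proof}

\section{Converting a system into a packing instance}\label{convert}

Fix $\eps\in(0,1)$ and $L\geq1$, and let $r=\lceil5/\eps\rceil$. Take an $(L,r)$-system with the properties in Theorem~\ref{system}, and define the constants
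\[
d=D(c+1),\qquad M=rd(c+1),\qquad k_0=(rL-r+2)M.
\]
Fix any $k\geq k_0$. Every bin below is given a \emph{quota}, which is at most $k_0$. For a bin of quota $\kappa$ we add $k-\kappa$ \emph{dummy} items of size zero that are eligible only for this bin. From now on we do not count the dummy items. A packing is then a $k$-packing if the number of parts in each bin is at most its quota. It is a $(k+c)$-packing if no quota is exceeded by more than $c$.

\subsection{Wires}

A wire reproduces the value of a variable in the loads of many bins. It uses so many small items that $c$ additional parts per bin have little effect.

For each list constraint, create a \emph{root} bin of quota $(rL-r+2)M$. For each variable $v$, create a \emph{wire} of new bins $b_1,\ldots,b_{2d+1}$, each of quota $M+1$, and let $b_0$ be the root of the unique list that contains $v$. For $j\in[2d+1]$, create a set $J_j$ of $M$ \emph{wire items} whose eligible bins are $b_{j-1}$ and $b_j$. Their size is $0$ if $j$ is odd, and $1/M$ if $j$ is even.

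The bins $b_2,b_4,\ldots,b_{2d}$ are the \emph{reading bins} of $v$. Given a packing, we call $v$ \emph{loaded} if wire items contribute more than $1/L-\eps$ to the load of each of its reading bins.

\begin{lemma}\label{wireyes}
Given an assignment that strongly satisfies all list constraints, the wire items can be packed without splitting so that the following hold. Every root respects its quota and has load zero. Every wire bin has at most $M$ items and load at most $1$. Every reading bin of a false variable has load zero.
\end{lemma}
\begin{proof}
For a true variable, put each $J_j$ in $b_j$. For a false variable, put each $J_j$ in $b_{j-1}$. A wire bin receives at most one of these sets, and a reading bin of a false variable receives a set of odd index. A root receives the set $J_1$ of each false variable of its list, and there are at most $rL-r+2$ such variables.
\end{proof}

\begin{lemma}\label{wireno}
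In every $(k+c)$-packing, every list constraint contains a loaded variable. This remains true if further bins and items are added to the instance.
\end{lemma}
\begin{proof}
For a variable $v$, let $n_j(v)$ be the number of items of its set $J_j$ that have no part in $b_{j-1}$. These items lie entirely in $b_j$. For $j\in[2d]$, bin $b_j$ also has parts of $M-n_{j+1}(v)$ items of $J_{j+1}$. Therefore $n_j(v)+M-n_{j+1}(v)\leq M+1+c$, that is,
\begin{equation}\label{decay}
n_{j+1}(v)\geq n_j(v)-(c+1).
\end{equation}
Fix a list constraint. Counting the parts in its root gives
\[
\sum_v\big(M-n_1(v)\big)\leq(rL-r+2)M+c,
\]
where the sum is over its $rL$ variables. So one of them satisfies
\[
n_1(v)\geq\frac{(r-2)M-c}{rL}\geq\frac ML-\frac{2M}r-(c+1).
\]
By \eqref{decay}, for every $j\in[2d]$,
\[
\frac{n_j(v)}M\geq\frac1L-\frac2r-\frac{2d(c+1)}M=\frac1L-\frac4r>\frac1L-\eps.
\]
For even $j$ the items of $J_j$ have size $1/M$, so $v$ is loaded.
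\end{proof}

\subsection{Selectors}

We now take $L=c+1$ and encode the array constraints. For each array constraint, create a \emph{hub} bin of quota $(2r-1)(c+1)$. For each of its $2r$ rows, create $c+1$ \emph{selector} bins of quota $1$. Each selector comes with the following items.
\begin{itemize}
\item One \emph{token} of size zero, eligible for this selector and for the hub.
\item For each of the $L$ entries of the row, one \emph{unit item} of size $1$. It is eligible for this selector and for one reading bin of the variable in that entry.
\end{itemize}
A variable gives rise to at most $D(c+1)=d$ unit items. We can therefore use a different reading bin for each unit item, and we do so.

\begin{theorem}\label{lower}
For every integer $c\geq0$ and every $\eps\in(0,1)$ there is a constant $k_0$ such that, for every fixed $k\geq k_0$, it is NP-hard to distinguish between the following two cases for an instance of \rdsbp:
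\begin{enumerate}
\item there is a $k$-packing of cost at most $1$ that splits no item;
\item every $(k+c)$-packing has cost greater than $1+\frac1{c+1}-\eps$.
\end{enumerate}
This holds even with three item sizes and at most two eligible bins per item.
\end{theorem}
\begin{proof}
The instance above is built in polynomial time. Its sizes are $0$, $1/M$, and $1$, and every item has at most two eligible bins.

Assume that the system has a strongly satisfying assignment. Pack the wire items by Lemma~\ref{wireyes}. Put a unit item in its selector if its variable is true, and in its reading bin otherwise. A reading bin that receives a unit item then has at most $M+1$ items and load $1$. Every selector receives at most one unit item, since its row has at most one true entry.

In each array, choose a row with no true entry. Its $c+1$ selectors are still empty, so we put their tokens in them. The other $(2r-1)(c+1)$ tokens of the array go to the hub. All quotas are respected, no item is split, and the cost is at most $1$.

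Conversely, assume that there is a $(k+c)$-packing of cost at most $1+1/L-\eps$. Make a variable true if and only if it is loaded. By Lemma~\ref{wireno}, every list constraint is weakly satisfied.

Consider an array constraint. It has $2r(c+1)$ tokens, whereas its hub holds at most
\[
(2r-1)(c+1)+c=2r(c+1)-1
\]
parts. So some token lies entirely in its selector. That selector holds at most $1+c=L$ parts, and one of them is the token. Consequently, one of its $L$ unit items has no part in the selector and lies entirely in its reading bin. Wire items contribute at most $1/L-\eps$ to the load of this reading bin. The corresponding variable is therefore false, and the array is weakly satisfied.

Thus, if the system is not weakly satisfiable, the second case holds. The result follows from Theorem~\ref{system}.
\end{proof}

Items of size zero are not essential. Replacing the size $0$ by $\eta/k$, for an arbitrarily small $\eta>0$, raises the cost in the first case by at most $\eta$. It does not lower the cost of any packing.

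\subsection{Bins of two speeds}

Suppose now that each bin also has a positive \emph{speed}, and that the cost is the largest ratio of load to speed. The same wires show that the achievable ratio then no longer tends to $1$ as $c$ grows.

\begin{theorem}\label{speeds}
For every integer $c\geq0$ and every $\eps\in(0,1)$ there are constants $k$ and $\lambda$ with the following property. For instances with assignment restrictions and speeds in $\{1,\lambda\}$, it is NP-hard to distinguish whether some $k$-packing has cost at most $1$, or every $(k+c)$-packing has cost greater than $2-\eps$.
\end{theorem}
\begin{proof}
Build the roots and wires with $L=1$, and give these bins speed $1$. An array constraint now has $2r$ entries, and both kinds of satisfaction mean that some entry is false. For each array, create one \emph{fast} bin of speed $\lambda=2r(c+1)$ and quota $(2r-1)(c+1)$. For each entry, create $c+1$ unit items. Each of them is eligible for the fast bin and for its own reading bin of the variable in that entry.

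Given a strongly satisfying assignment, use Lemma~\ref{wireyes}. Put the unit items of true entries in their fast bins, and the others in their reading bins. Every array has at most $2r-1$ true entries, so this is a $k$-packing of cost at most $1$.

Given a $(k+c)$-packing of cost at most $2-\eps$, make exactly the loaded variables true. The lists are weakly satisfied by Lemma~\ref{wireno}. A fast bin holds parts of at most $2r(c+1)-1$ of its unit items, so one of them lies entirely in its reading bin. The variable of that item is not loaded, and hence the array is weakly satisfied. Theorem~\ref{system} completes the proof.
\end{proof}

\section{The approximation threshold}\label{final}

We return to bins of equal speed. Suppose that there is a $\rho$-approximation with $c$ additional parts, for a constant $\rho<1+1/(c+1)$. Choose $\eps\in(0,1)$ with $\rho\leq1+1/(c+1)-\eps$. In the first case of Theorem~\ref{lower} the algorithm returns a $(k+c)$-packing of cost at most $\rho$, and in the second case no such packing exists. The algorithm would therefore distinguish the two cases. Combining this with Theorem~\ref{upper} gives our main result.

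\begin{theorem}
Assume that $\mathrm P\neq\mathrm{NP}$. For every fixed integer $c\geq0$ and every constant $\rho$, problem \rdsbp, with $k$ part of the input, has a $\rho$-approximation with $c$ additional parts if and only if
\[
\rho\geq1+\frac1{c+1}.
\]
In particular, for every fixed $\eps>0$, the least number of additional parts that permits a $(1+\eps)$-approximation is $\lceil1/\eps\rceil-1$.
\end{theorem}

\end{document}
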